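\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\an}{\mathbf{a}_{\rm n}}
\newcommand{\mcv}{m_{\rm cv}}
\newcommand{\sn}{\sigma_{\rm n}}
\newcommand{\eg}{\varepsilon_{\rm g}}
\newcommand{\ecv}{\epsilon_{\rm cv}}
\newcommand{\norm}[1]{\Vert #1\Vert_2}

\title{A Short Proof of the Oracle Guarantee for the OMP-CV Algorithm in Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

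\begin{document}
\maketitle

\begin{abstract}
In compressive sensing, a few measurements can be held out and used to choose among the iterates of a greedy algorithm. For orthogonal matching pursuit this form of cross validation is called OMP-CV. Zhang, Chen, Boufounos, and Gu bounded the probability that OMP-CV prefers a poor iterate to the best one. This paper gives a short proof of their theorem from two elementary lemmas, both proved in full. The proof needs no block matrix inversion, no variance computation, and no central limit approximation, and it applies to any number of held-out measurements and any restricted isometry constant below one. We also recover the published numerical constants when at least $80$ measurements are held out, and show by an example that these constants need such a condition.
\end{abstract}

\section{Introduction}

Compressive sensing recovers a sparse vector from fewer linear measurements than it has entries. A standard recovery method is orthogonal matching pursuit (OMP) \cite{tropp}, which adds one index at a time to an estimated support and refits the data by least squares. With noisy data the stopping time matters: early iterates miss part of the signal, and late ones fit the noise.

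Cross validation (CV) chooses the stopping time from the data. Some measurements are withheld from OMP, and the iterate that predicts them best is returned. The question is how this iterate compares with the one that an oracle, knowing the signal, would return.

\subsection{Related Works}

Boufounos, Duarte, and Baraniuk \cite{boufounos} brought CV into compressive sensing. Ward \cite{ward} justified it with the Johnson--Lindenstrauss lemma. Her bounds treat each iterate separately, so they do not improve when two iterates are close to each other.

Zhang, Chen, Boufounos, and Gu \cite{icassp,zhang} took advantage of this closeness by studying the difference of two CV residuals. Their main result, \cite[Theorem 4]{zhang}, is our subject, and we know of no proof other than theirs. It computes the mean and variance of the difference and then treats the difference as Gaussian. It also relates two OMP iterates through a block inverse, bounds a Schur complement, and estimates the resulting terms one by one \cite[Appendices C--F]{zhang}. A later analysis of $\ell_1$ residuals \cite{rajwade} also uses a Gaussian approximation. From \cite{zhang} we keep two ideas: the noise is treated as one more coordinate of the signal, and the proof ends with a union bound.

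Our probabilistic tools are known. Pitman \cite{pitman} and Morgan \cite{morgan} compared two correlated variances by passing to a sum and a difference. The exact probability that a Gaussian matrix changes the sign of an inner product is given by Kab\'an and Durrant \cite{kaban}, and in terms of Student's distribution by Tadi\'c, Becker, and Neville \cite[Theorem 3.1]{tadic}. The normal bound that we use for Student's distribution is due to Wallace \cite{wallace}. We reprove what we need.

\subsection{Our Contribution}

We reduce the theorem to two facts.
\begin{enumerate}
\item (Distance between iterates) Once the support has been found, the sensing matrix maps the error of an iterate, and also the difference of two iterates, to an orthogonal projection of the noise. One use of the restricted isometry property bounds both vectors.
\item (Comparison of iterates) The probability that CV orders two iterates correctly depends on the iterates through one ratio, whose denominator is the area of a parallelogram.
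\end{enumerate}
The theorem follows on bounding that area by a product of two lengths. An iterate that misses part of the support needs no analysis, because its error is at least the norm of the missed part.

The statement in \cite{zhang} inherits an unquantified assumption that the number $\mcv$ of CV measurements is large. Our Theorem \ref{main} has the same form and does not need this assumption. Theorem \ref{numerical} recovers the particular decimal constants of \cite{zhang} for $\mcv\geq80$. They are false for $\mcv=48$, and we do not determine the least valid threshold.

Section \ref{prelim} fixes the setting and states the first fact, and Section \ref{cv} states the second. Section \ref{omp} presents the theorems, Section \ref{examples} gives numerical examples, and Section \ref{conclusion} concludes. The entire proof of Theorem \ref{main} is in Appendices \ref{appA}--\ref{appC}. Appendix \ref{appD} checks the decimal constants.

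\section{Preliminaries}\label{prelim}

\subsection{Notations}

We use the model of \cite{zhang}. A fixed signal $\x\in\mathbb{R}^N$ has support $T$, with $|T|=k$. The data are
\[
\mathbf{y}=\A\x+\bn\in\mathbb{R}^m,\qquad \bn=\sn\an,\qquad
\mathbf{y}_{\rm cv}=\A_{\rm cv}\x+\sn\mathbf{a}_{\rm cv,n}\in\mathbb{R}^{\mcv}.
\]
Here $\sn>0$, and all entries of $\A$, $\an$, $\A_{\rm cv}$, and $\mathbf{a}_{\rm cv,n}$ are independent $\mathcal{N}(0,1/m)$ variables. As in the proof in \cite{zhang}, we condition on $\A$ and $\an$, so every probability refers to the CV data. The standard normal distribution function is $\Phi$.

\subsection{The OMP-CV Algorithm}

OMP starts from $T^0=\emptyset$. At each step it adds the index of the unused column of $\A$ that is most correlated with the current residual. In OMP-CV \cite[Table 1]{zhang} this produces sets
\[
T^0\subset T^1\subset\dots\subset T^{d-1},\qquad |T^p|=p.
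\]
The iterate $\xh^p$ minimizes $\norm{\mathbf{y}-\A\xh}$ among vectors supported in $T^p$. Its error vector $\Delta\x^p$, generalized error vector $\Delta\x_{\rm g}^p\in\mathbb{R}^{N+1}$, generalized recovery error $\eg^p$, and CV residual $\ecv^p$ are
\[
\Delta\x^p=\x-\xh^p,\qquad \Delta\x_{\rm g}^p=(\Delta\x^p,\sn),\qquad
\eg^p=\norm{\Delta\x_{\rm g}^p}^2,\qquad
\ecv^p=\norm{\mathbf{y}_{\rm cv}-\A_{\rm cv}\xh^p}^2.
\]

\subsection{Restricted Isometry Property}

\begin{definition}[RIP]\label{rip}
The generalized matrix $\A_{\rm g}=[\A,\an]$ has the restricted isometry property of order $d$ with constant $\delta\in(0,1)$ if
\[
(1-\delta)\norm{\bu}^2\leq\norm{\A_{\rm g}\bu}^2\leq(1+\delta)\norm{\bu}^2
\]
whenever $\bu$ has at most $d$ nonzero entries. We write $\kappa=\delta/\sqrt{1-\delta^2}$.
\end{definition}

This is the hypothesis used in \cite[Appendices D and F]{zhang}, where the noise is counted as an extra column. It says that the Gram matrix of any $d$ columns is within $\delta$ of the identity in operator norm. Hence, if $\bu$ and $\bv$ are supported in a common set of at most $d$ indices, we have the standard bound (see also \cite[Lemma 3.1]{davenport})
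\begin{equation}\label{inner}
|\langle\A_{\rm g}\bu,\A_{\rm g}\bv\rangle-\langle\bu,\bv\rangle|\leq\delta\norm{\bu}\norm{\bv}.
\end{equation}
We need one consequence.

\begin{lemma}[Distance between iterates]\label{distance}
Assume the RIP. If $T\subset T^p$ and $T\subset T^q$, then
\[
\norm{\xh^p-\x}\leq\kappa\sn\qquad\text{and}\qquad\norm{\xh^q-\xh^p}\leq\kappa\sn.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\section{Recovery Error Comparison by Cross Validation}\label{cv}

The next lemma holds for any two estimates that do not depend on the CV data. Put
\[
r=\mcv-\tfrac12,\qquad \nu=\mcv/r\in(1,2].
\]

\begin{lemma}[CV comparison]\label{compare}
Let $\xh^p\neq\xh^q$ and $\eg^p\geq\eg^q$. Let $S$ be the area of the parallelogram spanned by $\Delta\x_{\rm g}^p$ and $\Delta\x_{\rm g}^q$, and put $\tau=(\eg^p-\eg^q)/(2S)$. Then $\ecv^q<\ecv^p$ with probability $\Phi(\lambda)$, where
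\begin{equation}\label{lambda}
\lambda\geq\sqrt{r\ln(1+\tau^2)}\geq\sqrt{\frac{\mcv\tau^2}{\nu+2\tau^2}}.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

With $1$ in place of $\nu$, the last expression in \eqref{lambda} is the central limit value of $\lambda$ in \cite[Theorem 2]{zhang}. The factor $\nu$, which tends to $1$ as $\mcv$ grows, turns that approximation into an inequality.

\section{Oracle Guarantee for OMP-CV}\label{omp}

\begin{definition}[Outputs and unrecovered ratio \cite{zhang}]
The \emph{oracle output} $\xh^o$ is an iterate that minimizes $\eg^p$, and the \emph{OMP-CV output} is one that minimizes $\ecv^p$. The ratio of unrecovered signal to noise is $\alpha^p=\norm{\x_{T\setminus T^p}}/\sn$.
\end{definition}

The following is \cite[Theorem 4]{zhang} with explicit constants. It holds for every $\mcv\geq1$.

\begin{theorem}\label{main}
Assume the RIP of Definition \ref{rip}, and suppose that $T\subset T^o$.
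\begin{itemize}
\item If $\xh^p\neq\xh^o$ and $T\setminus T^p\neq\emptyset$, then $\ecv^o<\ecv^p$ with probability $\Phi(\lambda)$, where
\begin{equation}\label{first}
\lambda\geq\sqrt{\frac{\mcv}{2}}\sqrt{1-g(\alpha^p)}.
\end{equation}
\item Let $0<\lambda_0<\sqrt{\mcv/2}$. With probability greater than $1-(d-k)[1-\Phi(\lambda_0)]$, the following holds: if the OMP-CV output $\xh^p$ has $T\setminus T^p=\emptyset$, then
\begin{equation}\label{second}
\eg^p\leq C_1\eg^o.
\end{equation}
\end{itemize}
Here, with $\beta_1=2\nu(1+\kappa^2)$ and $\beta_5=\nu\kappa^2$,
\[
g(\alpha)=\frac{\beta_1}{\beta_1+\max(\alpha-\kappa,0)^2},\qquad
C_0=\frac{\beta_5\lambda_0^2}{\mcv-2\lambda_0^2},\qquad
C_1=2C_0+1+2\sqrt{C_0^2+C_0}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{remark}[Parameter details]
In \cite[Remark 6]{zhang}, $C_0$ and $C_1$ have the form above, and
\begin{equation}\label{form}
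g(\alpha)=\frac{\beta_1\alpha^2+\beta_2}{\beta_1\alpha^2+\beta_2+\max(\alpha^2-\beta_3\alpha-\beta_4,0)^2}.
\end{equation}
Our $g$ is the case $\beta_2=\beta_4=0$, $\beta_3=\kappa$. Replacing $\nu$ by $2$ gives valid betas that depend on $\delta$ alone.
\end{remark}

The same remark of \cite{zhang} lists decimal values of the betas for $\delta=0.1$. They follow from the same two lemmas.

\begin{theorem}[Published constants]\label{numerical}
Let $\delta=0.1$ in Theorem \ref{main}. The second assertion holds with $\beta_5=0.0376$ for every $\mcv$. If $\mcv\geq80$, the first assertion holds with $g$ given by \eqref{form} and
\[
\beta_1=2.08,\qquad\beta_2=\beta_3=0.03,\qquad\beta_4=0.02.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\section{Numerical Examples}\label{examples}

Nothing in this section is used in the proofs.

\subsection{The Case $\mcv=48$}

The illustrations in \cite{zhang} take $\delta=0.1$ and $\mcv=48$. Theorem \ref{main} then gives $\lambda>2.6$ for $\alpha^p=1$ and $\lambda>3.9$ for $\alpha^p=2$. The failure probabilities are below $0.47\%$ and $0.005\%$, which confirms the bounds $0.5\%$ and $0.0063\%$ reported there. For $T\subset T^p$, the reported bound is $\eg^p\leq1.47\eg^o$ with probability $99.7\%$. Since $\eg^o\geq\sn^2$, Lemma \ref{distance} alone gives $\eg^p\leq(1+\kappa^2)\eg^o=\frac{100}{99}\eg^o$ with certainty.

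\subsection{An Extremal Example}

This example explains the condition on $\mcv$ in Theorem \ref{numerical}. Let $\delta\leq0.1$, $\kappa<\alpha\leq1/2$, $d=3$, $\sn=1$, $\x=(1,\alpha)$, and
\[
\A_{\rm g}=\begin{bmatrix}1&0&0\\0&\sqrt{1-\delta^2}&\delta\\0&0&1\end{bmatrix}.
\]
The Gram matrix has eigenvalues $1$ and $1\pm\delta$. OMP gives $\xh^1=(1,0)$ and $\xh^2=(1,\alpha+\kappa)$, so $o=2$ and the first bound of Lemma \ref{distance} is attained. For $p=1$ we have $\alpha^p=\alpha$, $S=\alpha+\kappa$, and $\tau=(\alpha-\kappa)/2$.

Since $1\leq\sinh(z)/z\leq e^{z^2/6}$, the function $h$ in \eqref{density} below satisfies $1-y^4/48\leq h(y)\leq1$. Its mean under $\mathcal{N}(0,1/r)$ is therefore at least $1-1/(16r^2)$, and Appendix \ref{appB} gives
\[
\Pr(\ecv^o<\ecv^p)\leq\Phi\Big(\sqrt{r\ln(1+\tau^2)}\Big)+\frac{1}{32r^2-2}.
\]
For $\delta=0.1$, $\alpha=0.48$, and $\mcv=48$, the right side is below $\Phi(1.2963)+2\cdot10^{-5}$. The published constants would give at least $\Phi(1.2975)>\Phi(1.2963)+2\cdot10^{-4}$. They thus fail, though narrowly. By continuity the failure persists on an open set of matrices with RIP constant below $0.1$.

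The example also shows why Theorem \ref{main} does not use the formulas for the betas in \cite[Appendix D]{zhang}. Their derivation drops the cross term of $\norm{\x_{T^{o-p}}+\boldsymbol{\delta}_{T^{o-p}}}^2$ (in the notation used there), which here is $2\alpha\kappa$. As $\delta\to0$ those formulas give $\beta_1\to2$, $\beta_2\sim\beta_3\sim2\delta^2$, and $\beta_4\sim\delta^2$. For $\alpha=2\delta$, the resulting lower bound on $\lambda^2$ is asymptotic to $0.45\,\mcv\delta^2$. But in the notation of Appendix \ref{appB}, Jensen's inequality gives $\Phi(\lambda)={\rm E}\,\Phi(\tau\norm{\bz_1})\leq\Phi(\tau\sqrt{\mcv})$, so $\lambda^2\leq\mcv\tau^2\sim0.25\,\mcv\delta^2$.

\section{Conclusion}\label{conclusion}

The oracle guarantee for OMP-CV follows from one application of the RIP and one exact Gaussian computation in a plane. The argument never uses the rule by which OMP selects an index. It therefore applies to any method that fits least squares on a support growing by one index at a time, provided the indices are chosen without the CV data.

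\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{distance}}\label{appA}

Let $\Pi_p$ be the orthogonal projection onto the span of the columns of $\A$ indexed by $T^p$. Since $T\subset T^p$, we have $\A\xh^p=\Pi_p\mathbf{y}=\A\x+\Pi_p\bn$, and likewise for $q$. For the second bound we may assume $p\leq q$. The spans are then nested, so $\Pi_q-\Pi_p$ is also an orthogonal projection.

Thus both $\bw=\xh^p-\x$ and $\bw=\xh^q-\xh^p$ have at most $d-1$ nonzero entries and satisfy $\A\bw=\Pi\bn$ for some orthogonal projection $\Pi$. The vectors $(\bw,0)$ and $(\bw,-\sn)$ have inner product $\norm{\bw}^2$. Their images under $\A_{\rm g}$ are $\Pi\bn$ and $\Pi\bn-\bn$, which are orthogonal. By \eqref{inner},
\[
\norm{\bw}^2\leq\delta\norm{\bw}\sqrt{\norm{\bw}^2+\sn^2},
\]
which rearranges to $\norm{\bw}\leq\kappa\sn$. \qed

\section{Proof of Lemma \ref{compare}}\label{appB}

Put $\bu=\Delta\x_{\rm g}^p$ and $\bv=\Delta\x_{\rm g}^q$. They are distinct and have the same nonzero last coordinate, so $S>0$. The vectors $\bu-\bv$ and $\bu+\bv$ have inner product $2S\tau$ and span a parallelogram of area $2S$. Hence there are orthonormal vectors $\mathbf{e}_1,\mathbf{e}_2$ such that
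\[
\bu-\bv=\norm{\bu-\bv}\,\mathbf{e}_1,\qquad
\bu+\bv=\frac{2S}{\norm{\bu-\bv}}(\tau\mathbf{e}_1-\mathbf{e}_2).
\]
Let $\mathbf{B}=\sqrt{m}\,[\A_{\rm cv},\mathbf{a}_{\rm cv,n}]$. Then $\bz_1=\mathbf{B}\mathbf{e}_1$ and $\bz_2=\mathbf{B}\mathbf{e}_2$ are independent standard normal vectors in $\mathbb{R}^{\mcv}$, and
\[
m(\ecv^p-\ecv^q)=\langle\mathbf{B}(\bu-\bv),\mathbf{B}(\bu+\bv)\rangle
=2S\norm{\bz_1}^2(\tau-X),\qquad X=\frac{\langle\bz_1,\bz_2\rangle}{\norm{\bz_1}^2}.
\]
So the probability we want is $\Pr(X<\tau)$. Given $\bz_1$, the variable $\norm{\bz_1}X$ is standard normal. Therefore $\sqrt{\mcv}\,X$ has Student's distribution with $\mcv$ degrees of freedom, and $X$ has density proportional to $(1+x^2)^{-(\mcv+1)/2}$.

Substituting $x=\sqrt{e^{y^2}-1}$ shows that $Y=\sqrt{\ln(1+X^2)}$ has density on $(0,\infty)$ proportional to
\begin{equation}\label{density}
e^{-(\mcv+1)y^2/2}\,\frac{ye^{y^2}}{\sqrt{e^{y^2}-1}}=e^{-ry^2/2}h(y),\qquad
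h(y)=\sqrt{\frac{y^2/2}{\sinh(y^2/2)}}.
\end{equation}
Since $h$ decreases, the density of $Y$ crosses that of $|\mathcal{N}(0,1/r)|$ once, from above. Hence $\Pr(Y<y)\geq2\Phi(\sqrt{r}\,y)-1$ for all $y\geq0$. By the symmetry of $X$,
\[
\Pr(X<\tau)=\tfrac12+\tfrac12\Pr\Big(Y<\sqrt{\ln(1+\tau^2)}\Big)\geq\Phi\Big(\sqrt{r\ln(1+\tau^2)}\Big).
\]
The second inequality in \eqref{lambda} follows from $\ln(1+\tau^2)\geq\tau^2/(1+\tau^2)$, $r=\mcv/\nu$, and $\nu\leq2$. \qed

\section{Proof of Theorem \ref{main}}\label{appC}

Rescale so that $\sn=1$. For $\xh^p\neq\xh^o$, apply Lemma \ref{compare} with $q=o$. Subtracting one spanning vector from the other does not change the area $S$, so $S\leq\norm{\xh^p-\xh^o}\sqrt{\eg^o}$ and
\begin{equation}\label{tau}
\tau\geq\frac{\eg^p-\eg^o}{2\norm{\xh^p-\xh^o}\sqrt{\eg^o}}.
\end{equation}

\noindent\textbf{Situation 1}: $T\setminus T^p\neq\emptyset$.

Put $s=\norm{\Delta\x^p}$ and $t=\norm{\Delta\x^o}\leq s$. We have $s\geq\alpha^p$ because $\xh^p$ vanishes outside $T^p$, and $t\leq\kappa$ by Lemma \ref{distance}. By \eqref{tau} and the triangle inequality,
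\begin{equation}\label{st}
\tau\geq\frac{s^2-t^2}{2(s+t)\sqrt{1+t^2}}=\frac{s-t}{2\sqrt{1+t^2}}\geq\frac{\max(\alpha^p-\kappa,0)}{2\sqrt{1+\kappa^2}}.
\end{equation}
The last expression in \eqref{lambda} increases with $\tau$, and substituting \eqref{st} in it gives \eqref{first}.

\medskip
\noindent\textbf{Situation 2}: $T\setminus T^p=\emptyset$.

Call $p$ \emph{bad} if $T\subset T^p$ and $\eg^p>C_1\eg^o$. For a bad $p$, Lemma \ref{distance} gives $\norm{\xh^p-\xh^o}\leq\kappa$. Since $C_1-1\geq2\sqrt{C_0}$ and $\eg^o\geq1$, inequality \eqref{tau} yields
\[
\tau^2\geq\frac{C_0}{\kappa^2}=\frac{\nu\lambda_0^2}{\mcv-2\lambda_0^2}.
\]
Then \eqref{lambda} gives $\lambda\geq\lambda_0$, so $\xh^p$ is the OMP-CV output with probability at most $1-\Phi(\lambda_0)$. The bad indices lie in $\{k,\dots,d-1\}\setminus\{o\}$, which has fewer than $d-k$ elements. A union bound proves \eqref{second}. \qed

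\section{Proof of Theorem \ref{numerical}}\label{appD}

Here $\kappa^2=1/99$. The claim about $\beta_5$ holds because $\nu\kappa^2\leq2/99<0.0376$ and $C_1$ increases with $\beta_5$.

For the other claim, $\nu\leq160/159$. Keep the notation of Situation 1, and put
\[
\alpha=\alpha^p,\qquad Q=\alpha^2-0.03\alpha-0.02,\qquad V=2.08\alpha^2+0.03.
\]
If $Q\leq0$, the claim is just $\lambda\geq0$. Suppose $Q>0$, so that $\alpha>\kappa$. We must show that $\mcv/(2\lambda^2)\leq1+V/Q^2$. The first bound in \eqref{lambda} and the inequality $\ln(1+z)\geq2z/(2+z)$ for $z\geq0$ give
\begin{equation}\label{recip}
\frac{\mcv}{2\lambda^2}\leq\frac{\nu}{4}+\frac{\nu}{2\tau^2}.
\end{equation}
If $st>1$, then $s>1/\kappa>9$, so $\tau>4$ by \eqref{st} and the right side of \eqref{recip} is below $1$. Otherwise $\langle\Delta\x_{\rm g}^p,\Delta\x_{\rm g}^o\rangle\geq1-st\geq0$, and
\[
S^2\leq(1+s^2)(1+t^2)-(1-st)^2=(s+t)^2.
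\]
Hence $2\tau\geq s-t\geq\alpha-\kappa$. Each of the following three quadratics has negative discriminant:
\begin{align*}
1.0765\,\alpha(\alpha-\kappa)-Q\geq0.0765\alpha^2-0.0782\alpha+0.02&>0,\\
V+0.26Q-0.0226-2.333\alpha^2=0.007\alpha^2-0.0078\alpha+0.0022&>0,\\
0.748Q^2-0.26Q+0.0226&>0.
\end{align*}
We use them in this order, together with $2\nu(1.0765)^2\leq2.333$ and $0.748\leq1-\nu/4$:
\[
\frac{\nu Q^2}{2\tau^2}\leq\frac{2\nu Q^2}{(\alpha-\kappa)^2}\leq2.333\alpha^2\leq V+0.26Q-0.0226\leq V+\Big(1-\frac{\nu}{4}\Big)Q^2.
\]
Divide by $Q^2$ and substitute in \eqref{recip}. \qed

\end{document}
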